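\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\SL}{S_{\mathrm{LOCC}}}
\newcommand{\SSep}{S_{\mathrm{SEP}}}
\newcommand{\SP}{S_{\mathrm{PPT}}}

\begin{document}

\title{\textbf{Limits of resource-state simulation as a bound on the amortized entanglement of a quantum channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
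This paper asks how close approximate teleportation simulation can come to the amortized entanglement of a finite-dimensional quantum channel when the resource state and the error are chosen optimally. For $0<k\leq\log_2 d$, we construct a channel with dimensions at most $d$ and amortized entanglement at most $k$ for which every bound obtained by simulating one use is at least $k\ln(e\log_2(d)/k)-O(\log(k+2))$. This holds for LOCC, separable, and positive-partial-transpose (PPT) simulations, with entanglement measured by the relative entropy of entanglement or the Rains relative entropy. We then prove a matching upper bound for all channels, up to $O(\log(k+2))$, in two settings: PPT simulation with the Rains relative entropy, and separable simulation with the relative entropy of entanglement. In these settings, the largest gap between the best simulation bound and the amortized entanglement is therefore $(1/e+o(1))\log_2 d$. Whether the matching upper bound holds for LOCC simulation is left open.
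\end{abstract}

\section{Introduction}

A standard way to bound the two-way assisted capacities of a quantum channel is to replace each use of the channel by local operations and classical communication (LOCC) acting on a shared resource state \cite{BDSW96,HHH99,PLOB17,WTB17}. Kaur and Wilde \cite{KW18} extended this method to approximate simulations and to simulations by PPT channels. They showed that the capacities are bounded by the channel's amortized entanglement, which in turn is bounded by the entanglement of the resource plus a penalty for the error. The resource may have any dimension and need not be an output of the channel. One might therefore hope that optimizing over it recovers the amortized entanglement, as it does for teleportation-covariant channels.

Earlier work gives evidence in both directions. Christandl and M\"uller-Hermes \cite[Appendix~A]{CMH17} found a channel that cannot be simulated from a state that it produces, which leaves all other resources available. Fang \cite{Fan26} proved that a qubit-to-qubit channel has an exact simulation whose resource has the same entanglement of formation as its Choi state. The cost of simulating a channel from Bell pairs has been studied in \cite{BBCW13,WW18,AF26}. Very recently, Singh and Wilde \cite{SW26} expressed the two-way capacities in terms of state distillation, by simulating only the marginals of many independent runs.

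Here we consider the optimization over all resource states. Write $L=\log_2 d$ for channels of dimension at most $d$. Our contributions are as follows:

\begin{enumerate}
\item We exhibit a channel whose assisted capacities and amortized entanglement all equal $k$, while every simulation bound is at least $k\ln(eL/k)-O(\log(k+2))$ (Theorem~\ref{thm:lower}). It is an erasure channel for which the sender trades dimension against reliability. Regularizing the entanglement of the resource does not help. For fixed $k$, the gap remains unbounded even if blocks of $o(L)$ uses are simulated jointly.

\item We show that every channel has a dilation that is a superposition of isometries of graded entanglement, with amplitudes that do not depend on the input (Proposition~\ref{prop:layers}).

\item We show that separable simulation is as powerful as simulation by an arbitrary programmable processor (Theorem~\ref{thm:sep}), and we give a related construction for PPT simulation (Proposition~\ref{prop:ppt}). In particular, separable simulation recovers the max-relative entropy bound of \cite{CMH17}, and PPT simulation recovers the max-Rains bound of \cite{WFD19,BW18} within three bits.

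\item Combining these, we prove that our example is the worst case for separable and PPT simulation, up to $O(\log(k+2))$ (Theorem~\ref{thm:upper}). In these two settings and in the limit of large dimension, the possible pairs of normalized amortized entanglement $x$ and normalized simulation bound $y$ are exactly those with $x\leq y\leq x-x\ln x$.
\end{enumerate}

The same region occurs in the prophet inequality of Hill and Kertz \cite{HK83}. The intuition here is similar to theirs: the resource is fixed before the input is known, and so it has to cover the largest demand that any input could make. A related obstruction, entanglement spread, is known from the quantum reverse Shannon theorem \cite{BDHSW14}. For LOCC simulation of general channels, we prove only the lower bound on the worst case.

The sections below follow the order of this list, and Appendix~\ref{app} contains three supplementary lemmas.

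\section{Simulation bounds of a quantum channel}

All systems are finite-dimensional, $\log$ means $\log_2$, $\Vert\cdot\Vert$ is the operator norm or the Euclidean norm, and $\pi$ is a maximally mixed state. We write $X^{\Gamma}$ for the partial transpose on all of Bob's systems. The Choi operator of a map $\cN_{A\to B}$ is $J^{\cN}_{A'B}=\cN(|\Upsilon\rangle\langle\Upsilon|_{A'A})$, where $|\Upsilon\rangle=\sum_i|ii\rangle$. An inequality between maps means the same inequality between their Choi operators. We use $E(\rho)=\min_{\tau\in\mathcal F}D(\rho\Vert\tau)$ in two settings:
\begin{itemize}
\item[(S)] $\mathcal F$ is the set of separable states, and $E=E_R$ is the relative entropy of entanglement.
\item[(P)] $\mathcal F=\{\tau\geq0:\Vert\tau^{\Gamma}\Vert_1\leq1\}$, and $E=R$ is the Rains relative entropy \cite{Rai01}.
\end{itemize}
The entanglement of a channel and its amortized entanglement \cite{KW18} are
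\begin{equation}
E(\cN)=\sup_{\psi_{A'A}}E(A';B)_{\cN(\psi)},\qquad
E_A(\cN)=\sup_{\rho_{A'AB'}}\big[E(A';BB')_{\cN(\rho)}-E(A'A;B')_{\rho}\big].
\end{equation}
They satisfy $E(\cN)\leq E_A(\cN)\leq\log\min\{|A|,|B|\}$. As in \cite{KW18}, we write $E_{AR}$ and $R_A$ for the two amortized quantities.

A channel $\cN$ is $(\varepsilon,\omega)$-simulable by a class of bipartite channels if the class contains a channel $\mathcal L_{A\bar A\bar B\to B}$, with Alice holding $A\bar A$ and Bob holding $\bar B$ and $B$, such that
\begin{equation}
\tfrac12\Vert\cN-\mathcal L(\,\cdot\otimes\omega_{\bar A\bar B})\Vert_{\Diamond}\leq\varepsilon.
\end{equation}
We consider LOCC channels, separable channels (those with product Kraus operators), and PPT channels (those whose Choi operator has a positive partial transpose).

\begin{definition}[Simulation bounds]
Let $g(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$. We define $\SL(\cN)$ as the infimum of
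\begin{equation}
E_R(\omega)+2\varepsilon\log|B|+g(\varepsilon)\label{eq:objective}
\end{equation}
over all $\varepsilon\in[0,1]$ and all states $\omega$, of any dimension, such that $\cN$ is $(\varepsilon,\omega)$-simulable by LOCC. We define $\SSep(\cN)$ in the same way with separable channels, and $\SP(\cN)$ with PPT channels and with $R$ in place of $E_R$.
\end{definition}

Thus $\SL$ and $\SP$ are the best bounds available from \cite[Theorems~20 and~21]{KW18}. The inclusions between the classes and the inequality $R\leq E_R$ give $\SP\leq\SSep\leq\SL$. The secret-key-agreement capacity and the PPT-assisted quantum capacity obey
\begin{equation}
P^{\leftrightarrow}\leq E_{AR}\leq\SSep,\qquad Q^{\mathrm{PPT},\leftrightarrow}\leq R_A\leq\SP.\label{eq:KW}
\end{equation}
This follows from \cite[Proposition~8 and Theorems~12, 14, and~18]{KW18}, because the proof of Proposition~8 there needs only subadditivity of $E$ and its monotonicity under the simulating channel.

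Our results are expressed through the function
\begin{equation}
f(k,L)\equiv\int_0^L\min\{1,k/t\}\,dt,
\end{equation}
which is non-decreasing in both arguments and equals $k\ln(eL/k)$ for $0<k\leq L$.

\section{A channel for which every simulation bound is loose}

\subsection{The selectable erasure channel and its capacities}

\begin{definition}[Selectable erasure channel]
Let $m\geq1$ be an integer, let $k>0$, and set $s_t=\min\{1,k/t\}$. Let $A=\bigoplus_{t=1}^m\mathbb C^{2^t}$, with block projectors $P_t$, and let $B=A\oplus\mathbb C|{\perp}\rangle$. We define
\begin{equation}
\cN_{k,m}(\rho)\equiv\sum_{t=1}^m\Big(s_tP_t\rho P_t+(1-s_t)\Tr[P_t\rho]\,|{\perp}\rangle\langle{\perp}|\Big).
\end{equation}
\end{definition}

Both dimensions are smaller than $2^{m+1}$. The sender chooses to send $t$ qubits, and they arrive with probability $s_t$.

\begin{proposition}\label{prop:example}
For $\cN_{k,m}$, the LOCC-assisted quantum capacity and the four quantities $P^{\leftrightarrow}$, $Q^{\mathrm{PPT},\leftrightarrow}$, $E_{AR}$, and $R_A$ all equal $\min\{k,m\}$. Moreover, $\cN_{k,m}$ has an exact LOCC simulation with $E_R(\omega)\leq f(k,m)$.
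\end{proposition}

\begin{proof}
Sending shares of maximally entangled states through block $m$ and reporting the erasures achieves the rate $ms_m=\min\{k,m\}$, as in \cite{BDS97}. By \eqref{eq:KW}, the first claim follows once we bound $E_A$ from above in both settings.

Given $\rho_{A'AB'}$, write $P_t\rho P_t=q_t\rho_t$ with $\rho_t$ a state. Given $\tau\in\mathcal F(A'A:B')$, write $P_t\tau P_t=w_t\tau_t$ with $w_t=\Vert P_t\tau^\Gamma P_t\Vert_1$, so that $\tau_t\in\mathcal F$ and $\sum_tw_t\leq1$. Data processing gives $D(\rho\Vert\tau)\geq D(q\Vert w)+\sum_tq_tD(\rho_t\Vert\tau_t)$, and hence $\sum_tq_tE(\rho_t)\leq E(\rho)$. Therefore
\begin{equation}
E(A';BB')_{\cN_{k,m}(\rho)}\leq\sum_tq_t\big[E(A'A;B')_{\rho_t}+ts_t\big]\leq E(A'A;B')_\rho+\min\{k,m\}.
\end{equation}
The first inequality uses convexity, monotonicity under erasure, and the fact that $t$ noiseless qubits increase $E$ by at most $t$ \cite[Proposition~9]{KW18}.

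For the simulation, let Alice and Bob share a random number $T\in\{0,\ldots,m\}$ of ebits, known to both, with $\Pr\{T\geq t\}=s_t$. Alice measures $t$ and teleports her input if $T\geq t$. Otherwise Bob outputs $|{\perp}\rangle$. By convexity, $E_R(\omega)\leq\sum_ts_t\leq f(k,m)$.
\end{proof}

\subsection{A lower bound on the entanglement of every resource state}

The simulation just described is nearly optimal. Any resource must pass a different entanglement test for each $t$. These tests need not commute, but the next lemma shows that their contributions add up nevertheless.

\begin{lemma}\label{lem:tests}
Let $c>0$ and $\varepsilon\geq0$. Suppose that a bipartite state $\omega$, operators $\Lambda_t$, and numbers $v_t$ satisfy, for $t=1,\ldots,m$,
\begin{equation}
0\leq\Lambda_t\leq I,\qquad\Vert\Lambda_t^\Gamma\Vert\leq2^{-t},\qquad\Tr[\omega\Lambda_t]\geq v_t-\varepsilon,\qquad0\leq v_t\leq\min\{1,c/t\}.
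\end{equation}
Then for all $n\geq1$,
\begin{equation}
\frac1nR(\omega^{\otimes n})\geq\sum_{t=1}^mv_t-\varepsilon m-4\log(c+7)-6.
\end{equation}
\end{lemma}

\begin{proof}
Set $a_t=2^t/(t+6)^2$ and $\lambda_t=2^t/(t+6)^4$. Since $(7/6)^4<2$, we have for $t\geq1$ that
\begin{equation}
\ell_t\equiv\log\frac{\lambda_t}{\lambda_{t-1}}=1-4\log\frac{t+6}{t+5}\in(0,1).
\end{equation}
Let $G=\sum_{t=1}^ma_t\Lambda_t$ and $H=\lambda_0I+G$. Since $\sum_{t\geq1}(t+6)^{-2}\leq1/6$, we have $\Vert H^\Gamma\Vert\leq1$. Thus $\Tr[H^{\otimes n}\tau]\leq1$ whenever $\Vert\tau^\Gamma\Vert_1\leq1$. The variational inequality $D(\rho\Vert\tau)\geq\Tr[\rho\log X]-\log\Tr[X\tau]$, valid for $X>0$ \cite{BFT17}, then gives $R(\omega^{\otimes n})\geq n\Tr[\omega\log H]$.

For $0<\lambda\leq\lambda_t$, we have
\begin{equation}
\frac{G}{G+\lambda}\geq\frac{a_t\Lambda_t}{a_t\Lambda_t+\lambda}\geq\frac{a_t}{a_t+\lambda_t}\Lambda_t\geq\Lambda_t-\frac{I}{(t+6)^2}.
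\end{equation}
The first inequality is operator monotonicity of $x/(x+\lambda)$, and the other two use $0\leq\Lambda_t\leq I$. We apply this on each interval $[\lambda_{t-1},\lambda_t]$ in the representation
\begin{equation}
\ln H=(\ln\lambda_0)I+\int_{\lambda_0}^\infty\frac{G}{G+\lambda}\,\frac{d\lambda}{\lambda},
\end{equation}
and we drop the positive contribution from $\lambda>\lambda_m$. The result is
\begin{align}
\Tr[\omega\log H]&\geq-4\log6+\sum_{t=1}^m\big(v_t-\varepsilon-(t+6)^{-2}\big)\ell_t\\
&\geq\sum_{t=1}^mv_t-\varepsilon m-\frac16-4\Big(\log6+\sum_{t=1}^mv_t\log\frac{t+6}{t+5}\Big).
\end{align}
In the last sum, the terms with $t\leq\lceil c\rceil$ contribute at most $\log((c+7)/6)$. The others contribute at most $(\log e)\sum_{t>\lceil c\rceil}c/(t(t+5))\leq\log e$. The claim follows because $4\log e+1/6<6$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
If $\cN_{k,m}$ is $(\varepsilon,\omega)$-simulable by a PPT channel, then for all $n\geq1$,
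\begin{equation}
\frac1nR(\omega^{\otimes n})+\varepsilon m\geq f(k,m+1)-4\log(k+7)-7.\label{eq:lower}
\end{equation}
In particular, $\SP$, $\SSep$, and $\SL$ of $\cN_{k,m}$ are all at least the right-hand side.
\end{theorem}

\begin{proof}
Let $\mathcal L$ be the simulating channel, and let $\Phi_t$ be a maximally entangled state of $A'$ and block $t$. Define $\mathcal T_t(\xi_{\bar A\bar B})=\mathcal L(\Phi_t\otimes\xi)$ and $\Lambda_t=\mathcal T_t^\dag(\Phi_t)$, where the second $\Phi_t$ is regarded as a projector on $A'B$. Both $\mathcal T_t$ and $\Gamma\circ\mathcal T_t\circ\Gamma$ are channels, so their adjoints are positive and unital. Hence $0\leq\Lambda_t\leq I$ and $\Vert\Lambda_t^\Gamma\Vert\leq\Vert\Phi_t^\Gamma\Vert=2^{-t}$. The simulation condition gives $\Tr[\omega\Lambda_t]\geq s_t-\varepsilon$.

Now \eqref{eq:lower} follows from Lemma~\ref{lem:tests} and
\begin{equation}
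\sum_{t=1}^ms_t\geq\int_1^{m+1}\min\{1,k/t\}\,dt\geq f(k,m+1)-1.
\end{equation}
The last claim holds because $m\leq\log|B|$.
\end{proof}

The conclusion would be unchanged if the penalty in \eqref{eq:objective} could be reduced to $\varepsilon\log|B|$. The proof also applies when $B$ is embedded in a larger output space.

\begin{remark}[Simulation of blocks]
Consider a simulation of $\cN_{k,m}^{\otimes b}$. Alice can feed $\Phi_t$ into every input, after which the parties keep the first pair that is not erased. This PPT channel defines tests as above, with $v_t=1-(1-s_t)^b$. Since $bk/(t+bk)\leq v_t\leq\min\{1,bk/t\}$, Lemma~\ref{lem:tests} gives
\begin{equation}
\frac1b\SP(\cN_{k,m}^{\otimes b})\geq k\ln\Big(1+\frac{m}{1+bk}\Big)-\frac{4\log(bk+7)+6}{b}.
\end{equation}
For fixed $k$, the right-hand side diverges as $m\to\infty$ whenever $b=o(m)$.
\end{remark}

\section{A layered dilation of an arbitrary channel}

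We now begin the proof that no channel is worse than $\cN_{k,m}$ for separable or PPT simulation. This section treats settings (S) and (P) together.

\subsection{Free maps}

\begin{definition}[Free map]\label{def:free}
A completely positive map from $A$ to $B$ is free if its Choi operator is at most some $Y_{A'B}$ with the following property. In setting (S), $Y$ is separable and $\Tr_BY\leq I$. In setting (P), $\pm Y^\Gamma\leq Y'$ for some $Y'$ with $\Tr_BY'\leq I$.
\end{definition}

The least value of $\log K$ such that $\cN/K$ is free is the max-relative entropy of entanglement $E_{\max}(\cN)$ in setting (S) and the max-Rains information $R_{\max}(\cN)$ in setting (P) \cite{CMH17,WFD19,BW18}. Note that $\Tr_BY\leq I$ in both settings. We use the following consequences of the definition:
\begin{itemize}
\item[(F1)] Free maps form a compact convex set, and a completely positive map dominated by a free map is free.
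\item[(F2)] If the maps $\mathcal X_i$ are free and $\sum_iO_i^\dag O_i\leq I_A$, then $\sum_i\mathcal X_i(O_i\cdot O_i^\dag)$ is free. To see this, conjugate $Y_i$ and $Y_i'$ by $O_i^T$ on $A'$ and sum over $i$.
\item[(F3)] Let $\tau\in\mathcal F(A':B)$ and $\mu=\Tr_B|\tau^\Gamma|$, so that $\Tr\mu\leq1$. If $O_{A'}$ satisfies $O\mu O^\dag\leq I$, then $O\tau O^\dag$ is the Choi operator of a free map.
\item[(F4)] If $\cM$ is a channel and $d=\min\{|A|,|B|\}$, then $\cM/d$ is free. Indeed, the identity channel in dimension $d$ is at most $d$ times the completely dephasing channel.
\end{itemize}

For an operator $X:A\to BC$, let $\cC_X=\Tr_C[X\cdot X^\dag]$. For a fixed system $C$, the set of $X$ such that $\cC_X$ is free is compact. It is also convex, because $\cC_{\lambda X+(1-\lambda)X'}\leq\lambda\cC_X+(1-\lambda)\cC_{X'}$ for $\lambda\in[0,1]$.

\subsection{Approximating a dilation in operator norm}

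The next lemma combines a substate theorem (Lemma~\ref{lem:substate}), a filter of the kind used by Datta and Renner \cite{DR09}, and the minimax theorem.

\begin{lemma}\label{lem:uniform}
Let $V:A\to BC$ be a Stinespring isometry of $\cN$, and let $k=E(\cN)$. For all $t,\delta>0$, there is an operator $X:A\to BC$ such that $\cC_X$ is free and
\begin{equation}
\big\Vert V-\sqrt{2^t/\delta}\,X\big\Vert\leq\sqrt{k/t}+\sqrt\delta.
\end{equation}
\end{lemma}

\begin{proof}
For a state $\psi_{A'}$, consider
\begin{equation}
\big\Vert\big(\psi^{1/2}\otimes(V-\sqrt{2^t/\delta}\,X)\big)|\Upsilon\rangle\big\Vert^2.\label{eq:game}
\end{equation}
This is convex in $X$ and linear in $\psi$, and its maximum over $\psi$ is the squared operator norm. By the minimax theorem and continuity, it suffices to find a suitable $X$ for each $\psi>0$.

Let $|\theta\rangle=(\psi^{1/2}\otimes V)|\Upsilon\rangle$, choose $\tau\in\mathcal F$ with $D(\theta_{A'B}\Vert\tau)\leq k$, and let $\mu$ be as in (F3). Lemma~\ref{lem:substate} provides a vector $|\xi\rangle_{A'BC}$ with $\xi_{A'B}\leq2^t\tau$ and $\Vert|\theta\rangle-|\xi\rangle\Vert\leq\sqrt{k/t}$. Set $\chi=\psi+\delta\mu$, and define $X$ by
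\begin{equation}
(I\otimes X)|\Upsilon\rangle=\sqrt{\delta/2^t}\,\chi^{-1/2}|\xi\rangle.
\end{equation}
The Choi operator of $\cC_X$ is at most $\delta\chi^{-1/2}\tau\chi^{-1/2}$, so $\cC_X$ is free by (F1) and (F3).

For this $X$, the quantity in \eqref{eq:game} equals $\Vert|\theta\rangle-F|\xi\rangle\Vert^2$, where $F=\psi^{1/2}\chi^{-1/2}$ is a contraction. Also,
\begin{equation}
\Vert(I-F)|\theta\rangle\Vert^2\leq\Tr[(I-F)\chi(I-F)^\dag]=\Tr\chi+1-2\Tr[\chi^{1/2}\psi^{1/2}]\leq\delta.
\end{equation}
The first inequality holds because $\theta_{A'}=\psi\leq\chi$, and the second because $\chi^{1/2}\geq\psi^{1/2}$. The triangle inequality now gives $\Vert|\theta\rangle-F|\xi\rangle\Vert\leq\sqrt\delta+\sqrt{k/t}$.
\end{proof}

\subsection{Layers with input-independent amplitudes}

Pieces obeying completely positive bounds at different rates also appear in \cite{WY26}, and Adesso and Fang \cite{AF26} make the mean entanglement consumption of a simulation independent of the input. For a single use, we need the whole distribution to be independent of the input.

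\begin{proposition}[Layered dilation]\label{prop:layers}
Let $\cN_{A\to B}$ be a channel with $L=\log\min\{|A|,|B|\}\geq1$, let $k=E(\cN)$, and set $K_t=2^t(t+1)^{10}$. There are probabilities $p_t>0$ and isometries $W_t$ with mutually orthogonal ranges, indexed by finitely many positive integers, such that $\sum_t\sqrt{p_t}\,W_t$ is a Stinespring isometry of $\cN$, each $\cC_{W_t}/K_t$ is free, and
\begin{equation}
\sum_tp_t\log(K_t/p_t)\leq f(k,L)+12\log(k+2)+40.\label{eq:cost}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Nested subspaces.} Let $m=\lceil L\rceil$ and $w_t=(t+1)^{-2}$, so that $\sum_{t\geq1}w_t<2/3$. For $1\leq t<m$, let $X_t$ be given by Lemma~\ref{lem:uniform} with $\delta=w_t^2$. Define
\begin{equation}
\Omega=\sum_{t=1}^{m-1}w_tX_tX_t^\dag.
\end{equation}
For $t<m$, let $\Pi_t$ be the spectral projector of $\Omega$ for $[1/K_t,\infty)$, and let $\Pi_m=I$. These projectors increase with $t$. Since $w_tX_tX_t^\dag\leq\Omega$, we have $\Vert(I-\Pi_t)X_t\Vert^2\leq1/(w_tK_t)=2^{-t}w_t^4$. It follows for $1\leq t<m$ that
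\begin{equation}
\Vert(I-\Pi_t)V\Vert^2\leq\beta_t\equiv\big(\min\{1,\sqrt{k/t}+2w_t\}\big)^2\leq\min\{1,k/t\}+4w_t.\label{eq:tails}
\end{equation}
Put $\beta_0=1$ and $\beta_m=0$. The sequence $\beta_t$ is non-increasing, so $p_t=\beta_{t-1}-\beta_t$ is a probability distribution on $\{1,\ldots,m\}$. We omit the indices with $p_t=0$ in the next step.

\emph{The isometries.} Adjoin to $C$ a system $C'$ with basis $|0\rangle,\ldots,|m\rangle$, and let $V_0=V\otimes|0\rangle$. We construct by induction isometries $W_t$ with orthogonal ranges such that
\begin{equation}
\operatorname{ran}W_t\subseteq\operatorname{ran}\Pi_t\otimes\operatorname{span}\{|0\rangle,\ldots,|t\rangle\},\qquad W_t^\dag V_0=\sqrt{p_t}\,I.\label{eq:induction}
\end{equation}
Given the earlier ones, $P=\Pi_t\otimes I-\sum_{s<t}W_sW_s^\dag$ is a projector, and
\begin{equation}
G\equiv V_0^\dag PV_0=V^\dag\Pi_tV-(1-\beta_{t-1})I\geq p_tI.
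\end{equation}
In particular, $U=\Pi_tV(V^\dag\Pi_tV)^{-1/2}\otimes|t\rangle$ is a well-defined isometry. It satisfies $PU=U$ and $U^\dag V_0=0$. Set
\begin{equation}
W_t=\sqrt{p_t}\,PV_0G^{-1}+U(I-p_tG^{-1})^{1/2}.
\end{equation}
The two terms have orthogonal ranges, so $W_t^\dag W_t=p_tG^{-1}+(I-p_tG^{-1})=I$. Moreover, $PW_t=W_t$ and \eqref{eq:induction} holds, which completes the induction. By \eqref{eq:induction}, the difference $\Delta=V_0-\sum_t\sqrt{p_t}\,W_t$ satisfies $\Delta^\dag\Delta=(1-\sum_tp_t)I=0$.

\emph{Freeness.} For $t=m$, the map $\cC_{W_t}/K_t$ is free by (F4). For $t<m$, we have
\begin{equation}
W_tW_t^\dag\leq\Pi_t\otimes I\leq K_t\,\Omega\otimes I=K_t\,\mathbf X\mathbf X^\dag,
\end{equation}
where $\mathbf X$ is the row operator with entries $\sqrt{w_s}\,X_s\otimes I_{C'}$. Hence $W_t/\sqrt{K_t}$ equals $\mathbf X$ times a contraction. In components, $\langle c|_{C'}W_t/\sqrt{K_t}=\sum_s\sqrt{w_s}\,X_sO_{sc}$ with $\sum_{s,c}O_{sc}^\dag O_{sc}\leq I$. The Cauchy--Schwarz inequality and $\sum_sw_s\leq1$ give
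\begin{equation}
\cC_{W_t}/K_t\leq\sum_{s,c}\cC_{X_s}(O_{sc}\cdot O_{sc}^\dag),
\end{equation}
and the right-hand side is free by (F2).

\emph{The cost.} By \eqref{eq:tails} and $m-1<L$,
\begin{align}
\sum_ttp_t&=\sum_{t=0}^{m-1}\beta_t\leq f(k,L)+4,\\
\sum_tp_t\ln(t+1)&=\sum_{t=0}^{m-1}\beta_t\ln\frac{t+2}{t+1}\leq\ln(k+2)+2.
\end{align}
For the second bound, the terms with $t\leq\lfloor k\rfloor$ contribute at most $\ln(k+2)$. The others contribute at most $\sum_{t>\lfloor k\rfloor}[k/(t(t+1))+4/(t+1)^3]\leq2$. Finally, $\sum_tp_t\log(1/p_t)\leq\sum_tp_t\log(1/w_t)$. The left-hand side of \eqref{eq:cost} is thus at most $\sum_tp_t[t+12\log(t+1)]$, and \eqref{eq:cost} follows.
\end{proof}

We now place the amplitudes in a program register. A \emph{processor} is a channel $\cP_{AZ\to B}$, and we write $\cP_\zeta=\cP(\,\cdot\otimes\zeta)$ for a state $\zeta_Z$. When $Z=\bigoplus_tZ_t$, we use a basis adapted to the blocks and write $\pi_t$ for the maximally mixed state on $Z_t$.

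\begin{lemma}\label{lem:program}
In Proposition~\ref{prop:layers}, suppose that $\cC_{W_t}\leq r_t\cM_t$ for channels $\cM_t$ and positive integers $r_t$. Then there is a processor with $Z=\bigoplus_t\mathbb C^{r_t}$ such that $\cP_{\pi_t}=\cM_t$ for all $t$ and $\cP_\zeta=\cN$ for $|\zeta\rangle=\sum_t\sqrt{p_t}\,|t,1\rangle$.
\end{lemma}

\begin{proof}
We specify a Stinespring isometry of $\cP$. On $A\otimes|t,1\rangle$, it acts as $W_t$. On $A\otimes|t,i\rangle$ with $i>1$, it acts as a dilation of the channel $(r_t\cM_t-\cC_{W_t})/(r_t-1)$, using a new orthogonal sector of the environment for each $(t,i)$. All of these ranges are orthogonal, so this defines an isometry, and the two identities follow by substitution.
\end{proof}

\section{Simulation by separable channels}

Programmable simulation is familiar from metrology \cite{DM14}, but it gives one device joint access to the input and the program. We show that the program can be split between Alice and Bob at no cost in relative entropy. The proof uses instantaneous nonlocal measurement \cite{Vai03}, in the form given by Beigi and K\"onig \cite{BK11}, to find a convenient Kraus representation.

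We need the following fact about probabilistic port-based teleportation \cite{IH09,SSMH17,CLM21}. For every system $S$ and every $\eta>0$, there are an integer $n$ and a POVM on $SP_1\cdots P_n$, with $P_i\simeq S$ and outcomes $0,\ldots,n$, having this property. If each pair $P_iP_i'$ is maximally entangled, then the map from $S$ to $P_i'$ associated with outcome $i\geq1$ is $c_i\operatorname{id}$, where $\sum_{i\geq1}c_i\geq1-\eta$.

\begin{theorem}\label{thm:sep}
Let $\cP$ be a processor, and let $\zeta$ and $\sigma$ be states such that $\cP_\sigma$ is entanglement-breaking. For every $\varepsilon\in(0,1]$, the channel $\cP_\zeta$ is $(\varepsilon,\omega)$-simulable by a separable channel for some $\omega$ with $E_R(\omega)\leq D(\zeta\Vert\sigma)$.
\end{theorem}

\begin{proof}
We may assume that $D(\zeta\Vert\sigma)<\infty$. Fix a small $\eta>0$.

\emph{Step 1: reduction to blocks.} We first reduce to the case in which
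\begin{equation}
Z=\bigoplus_tZ_t,\qquad\sigma=\bigoplus_tq_t\pi_t,\qquad\text{every $\cP_{\pi_t}$ is entanglement-breaking.}\label{eq:blocks}
\end{equation}
Let $\cP'$ output $\pi_B$ with probability $\eta$ and apply $\cP$ otherwise. The identity is an interior point of the separable cone, so $\cP'_{\sigma'}$ is entanglement-breaking for all $\sigma'$ in a neighborhood of $\sigma$.

Decompose $Z^{\otimes l}$ into type subspaces for an eigenbasis of $\sigma$. Let $\cP''$ perform the binary projective measurement that asks whether the type lies in this neighborhood. If it does, $\cP''$ applies $\cP'$ to $A$ and the first copy of $Z$, and otherwise it outputs $\pi_B$. The first marginal of the maximally mixed state on a type subspace is the type itself, so $\cP''$ and $\sigma^{\otimes l}$ satisfy \eqref{eq:blocks}.

The state $\zeta''=\zeta\otimes\sigma^{\otimes(l-1)}$ has $D(\zeta''\Vert\sigma^{\otimes l})=D(\zeta\Vert\sigma)$. By the law of large numbers and gentle measurement, $\cP''_{\zeta''}\to\cP'_\zeta$ as $l\to\infty$. Thus we can assume \eqref{eq:blocks} at the price of an error $2\eta$.

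\emph{Step 2: Kraus operators with blocks of rank one.} Let $U:AZ\to BC$ be a Stinespring isometry of $\cP$, and let $|\Phi\rangle$ denote a maximally entangled vector. The vector $U|\Upsilon\rangle_{A'A}|\Phi\rangle_{Z_tZ_t'}$ purifies the separable Choi operator of $\cP_{\pi_t}$. After enlarging $C$, there is therefore an orthonormal basis $\mathcal O_t$ of $CZ_t'$ whose outcomes leave $A'B$ in product vectors \cite{HJW93}.

Take systems $T_t\simeq Z_t$, put $S=C\otimes\bigotimes_tT_t$, and choose ports $P_1,\ldots,P_n$ for $S$ and $\eta$. Let $T=(\bigotimes_tT_t)\otimes P_1\cdots P_n$. Consider a thought experiment on the vector
\begin{equation}
U|\Upsilon\rangle_{A'A}|\Phi\rangle_{ZZ'}|\Phi\rangle_{TT'},
\end{equation}
in which Eve holds $CT$ and Charlie holds $Z'T'$. Eve performs the port-based teleportation POVM, refined to rank-one elements $|e_a\rangle\langle e_a|$. We call $a$ \emph{good} if it refines an outcome $i\geq1$. Charlie does the following:
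\begin{itemize}
\item[(a)] He measures the block label $t$ of $Z'$, performs a Bell measurement on $Z_t'T_t'$, and measures every $T_s'$ with $s\neq t$ in the standard basis. This teleports $Z_t'$ to $T_t$, up to a Weyl operator that he knows.
\item[(b)] On every port $P_i'\simeq S$, he undoes that Weyl operator, measures the factor $CT_t$ in the basis $\mathcal O_t$, and measures the remaining factors in the standard basis.
\end{itemize}
Altogether, Charlie measures $Z'T'$ in an orthonormal basis. Let $\{|j\rangle\}$ be the complex conjugate basis of $ZT$. Each $|j\rangle$ lies in some $Z_t\otimes T$, so $\sigma\otimes\pi_T$ is diagonal in this basis.

The two parties act on different systems, so we may place Eve's measurement between (a) and (b). Fix the outcomes of (a), a coarse outcome $i\geq1$ for Eve, and Charlie's outcome on port $i$. Summed over all remaining outcomes, the operator left on $A'B$ is a multiple of a pure product state. Each summand is positive and is therefore a multiple of the same state. On the other hand, with
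\begin{equation}
N_a\equiv\langle e_a|(U\otimes I_T):AZT\to B,
\end{equation}
the vector left by the outcome $(a,j)$ is proportional to $(I_{A'}\otimes N_a|j\rangle)|\Upsilon\rangle$. Hence $N_a|j\rangle:A\to B$ has rank at most one for all $j$ and all good $a$.

For each $a$ that is not good, replace $N_a$ by the operators $|b\rangle\langle b|N_a$, with $|b\rangle$ running over an orthonormal basis of $B$. After relabeling, we have Kraus operators $N_a$ of a channel $\mathcal Q_{AZT\to B}$ such that
\begin{equation}
N_a|j\rangle=|y_{aj}\rangle\langle x_{aj}|\quad\text{for all }a,j,\qquad\langle y_{aj}|y_{aj}\rangle=1.
\end{equation}
When $T$ is maximally mixed, the modified branch has probability at most $\eta$ for every input. Thus $\frac12\Vert\mathcal Q(\,\cdot\otimes\zeta\otimes\pi_T)-\cP_\zeta\Vert_\Diamond\leq\eta$.

\emph{Step 3: splitting the program.} Define $\iota|j\rangle=|j\rangle_{\bar A}|j\rangle_{\bar B}$ and $\omega=\iota(\zeta\otimes\pi_T)\iota^\dag$. The state $\iota(\sigma\otimes\pi_T)\iota^\dag$ is separable, so $E_R(\omega)\leq D(\zeta\Vert\sigma)$.

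Let the phases $u_j$ be independent and uniform on the fourth roots of unity, and set
\begin{equation}
\mathsf A_{a,u}=\sum_ju_j\langle x_{aj}|_A\otimes\langle j|_{\bar A},\qquad\mathsf B_{a,u}=\sum_j\overline{u_j}\,|y_{aj}\rangle_B\langle j|_{\bar B}.
\end{equation}
Let $\mathcal L$ be the average over $u$ of the maps with Kraus operators $\{\mathsf A_{a,u}\otimes\mathsf B_{a,u}\}_a$. The average of $\overline{u_j}u_{j'}u_l\overline{u_{l'}}$ is one if $(j,l)=(j',l')$ or $(j,j')=(l,l')$, and it is zero otherwise. Consequently,
\begin{equation}
\mathbb E_u\sum_a\mathsf A_{a,u}^\dag\mathsf A_{a,u}\otimes\mathsf B_{a,u}^\dag\mathsf B_{a,u}
=\sum_{j,l}G_{jj}\otimes|jl\rangle\langle jl|+\sum_{j\neq j'}G_{jj'}\otimes|jj\rangle\langle j'j'|,
\end{equation}
where
\begin{equation}
G_{jj'}=\sum_a\langle y_{aj}|y_{aj'}\rangle\,|x_{aj}\rangle\langle x_{aj'}|=\langle j|\sum_aN_a^\dag N_a|j'\rangle=\delta_{jj'}I_A.
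\end{equation}
So $\mathcal L$ is trace preserving on the whole input space, and it is a separable channel. Since $(\mathsf A_{a,u}\otimes\mathsf B_{a,u})\iota=N_a$, we have $\mathcal L(\,\cdot\otimes\omega)=\mathcal Q(\,\cdot\otimes\zeta\otimes\pi_T)$. Taking $\eta=\varepsilon/3$ completes the proof.
\end{proof}

\begin{corollary}
For every channel $\cN$, the quantity $\SSep(\cN)$ equals the infimum of
\begin{equation}
D(\zeta\Vert\sigma)+2\varepsilon\log|B|+g(\varepsilon),\qquad\varepsilon=\tfrac12\Vert\cN-\cP_\zeta\Vert_\Diamond,
\end{equation}
over all processors $\cP$ and states $\zeta,\sigma$ such that $\cP_\sigma$ is entanglement-breaking. In particular, $\SSep(\cN)\leq E_{\max}(\cN)$.
\end{corollary}

\begin{proof}
One inequality follows from Theorem~\ref{thm:sep} and the continuity of $g$. The other holds because a separable channel with a separable resource simulates an entanglement-breaking channel.

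Now suppose that $\cN/K$ is free in setting (S), with $K>1$ and with $Y$ as in Definition~\ref{def:free}. Then $\cN\leq K\cM$ for the entanglement-breaking channel with Choi operator
\begin{equation}
J^{\cM}=Y+(I-\Tr_BY)\otimes\pi_B.\label{eq:pad}
\end{equation}
Let $\cP$ read a bit and apply $\cN$ or $(K\cM-\cN)/(K-1)$ accordingly. The states $\zeta=\operatorname{diag}(1,0)$ and $\sigma=\operatorname{diag}(1/K,1-1/K)$ give $\SSep(\cN)\leq\log K$.
\end{proof}

\section{Simulation by PPT channels}

In setting (P), the comparison channels need not be PPT, and so a different construction is required. We build the resource from private states (Lemma~\ref{lem:private}) and encrypt it with a key that the partial transpose almost erases (Lemma~\ref{lem:flags}). Let $J^0=I_{A'}\otimes\pi_B$.

\begin{proposition}\label{prop:ppt}
Let $\cP$ be a processor with $Z=\bigoplus_tZ_t$, and let $\Delta_t=J^{\cP_{\pi_t}}-J^0$. Suppose that $\pm\Delta_t^\Gamma\leq\kappa_t\Sigma_t$, where $\kappa_t$ is a positive integer and $\Sigma_t$ is the Choi operator of a channel. Then for every state $\zeta$ and every probability distribution $q$,
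\begin{equation}
\SP(\cP_\zeta)\leq D(\zeta\Vert\sigma),\qquad\text{where }\sigma=\bigoplus_t\frac{q_t}{\kappa_t+1}\,\pi_t.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\eta>0$. For each $t$, take the projector $X_t$ on $\bar A_t\bar B_t$ from Lemma~\ref{lem:private}, with parameters $\kappa_t$ and a large integer $h$, and let $Q_t=|X_t^\Gamma|$. Tensoring $X_t$ with an identity on Alice's side preserves the conclusions of that lemma. We may thus assume that $X_t$ has rank $\nu|Z_t|$ for a common integer $\nu$. We regard $X_t$ and $Q_t$ as operators on $(\bigoplus_t\bar A_t)\otimes(\bigoplus_t\bar B_t)$, and we choose an isometry $\iota$ on $Z\otimes\mathbb C^\nu$ that maps each $Z_t\otimes\mathbb C^\nu$ onto the range of $X_t$.

\emph{Encryption.} Let $U_1,\ldots,U_M$ list the unitaries on $Z$ obtained by choosing a sign and a Weyl operator independently on each block. Define
\begin{align}
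J_a&=\iota(U_aJ^{\cP}U_a^\dag\otimes I_\nu)\iota^\dag+(I-\iota\iota^\dag)\otimes J^0,\\
\omega_a&=\iota(U_a\zeta^TU_a^\dag\otimes\pi_\nu)\iota^\dag.
\end{align}
Then $J_a\geq0$ and $\Tr_BJ_a=I$. Writing $\Tr_{\rm res}$ for the trace over the resource systems, we also have $\Tr_{\rm res}[J_a\omega_a]=\Tr_Z[J^{\cP}\zeta^T]=J^{\cP_\zeta}$. Averaging over $a$ removes the off-diagonal blocks and depolarizes the diagonal ones, so that
\begin{equation}
\bar J\equiv\frac1M\sum_aJ_a=I\otimes J^0+\sum_tX_t\otimes\Delta_t.
\end{equation}

\emph{Repairing the partial transpose.} Let $\Xi=\sum_t\kappa_tQ_t\otimes(\Sigma_t-J^0)$. Then $\Tr_B\Xi=0$ and
\begin{equation}
\bar J^\Gamma+\Xi=\Big(I-\sum_t\kappa_tQ_t\Big)\otimes J^0+\sum_t\big(Q_t\otimes\kappa_t\Sigma_t+X_t^\Gamma\otimes\Delta_t^\Gamma\big)\geq0.\label{eq:repair}
\end{equation}
The first term is positive because the $\kappa_tQ_t$ are contractions with orthogonal supports. The $t$th term of the last sum is positive because it equals $\frac12\sum_\pm(Q_t\pm X_t^\Gamma)\otimes(\kappa_t\Sigma_t\pm\Delta_t^\Gamma)$. Since $\Vert\kappa_tQ_t^\Gamma\Vert\leq1/h$, we can fix $h$ so large that $\Vert\Xi^\Gamma\Vert\leq\eta$.

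\emph{Attaching the key.} Take the POVM $\{F_a\}$ and states $\phi_a$ from Lemma~\ref{lem:flags}, with $\delta=\eta/\sum_a\Vert J_a^\Gamma\Vert$, and set
\begin{equation}
J=\sum_aJ_a\otimes F_a+\Xi^\Gamma\otimes I,\qquad\omega=\frac1M\sum_a\omega_a\otimes\phi_a.
\end{equation}
Then $\Tr_BJ=I$ and $J\geq-\eta I$. By \eqref{eq:repair},
\begin{equation}
J^\Gamma=(\bar J^\Gamma+\Xi)\otimes I+\sum_aJ_a^\Gamma\otimes(F_a^\Gamma-I/M)\geq-\eta I.
\end{equation}
Hence $(J+\eta I)/(1+\eta|B|)$ is the Choi operator of a PPT channel. With the resource state $\omega^T$, it simulates the channel whose Choi operator is
\begin{equation}
\frac{J^{\cP_\zeta}+\Tr_{\rm res}[(\Xi^\Gamma\otimes I)\omega]+\eta I_{A'B}}{1+\eta|B|}.
\end{equation}
The middle term has norm at most $\eta$. As $A$ and $B$ are fixed, the simulation error tends to zero with $\eta$.

\emph{The entanglement of the resource.} Let $\bar\phi=\frac1M\sum_a\phi_a$, which is separable, and let
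\begin{equation}
\tau=\iota(\sigma\otimes\pi_\nu)\iota^\dag\otimes\bar\phi=\sum_t\frac{q_t}{\kappa_t+1}\frac{X_t}{\Tr X_t}\otimes\bar\phi.
\end{equation}
Lemma~\ref{lem:private} gives $\Vert\tau^\Gamma\Vert_1\leq1$. Therefore
\begin{equation}
R(\omega^T)=R(\omega)\leq D(\omega\Vert\tau)=\frac1M\sum_aD(U_a\zeta^TU_a^\dag\Vert\sigma)=D(\zeta\Vert\sigma).
\end{equation}
The second equality holds because the $\phi_a$ are orthogonal. The last holds because $\sigma=\sigma^T$ commutes with every $U_a$. Letting $\eta\to0$ proves the claim.
\end{proof}

The next lemma supplies the hypothesis of Proposition~\ref{prop:ppt}.

\begin{lemma}\label{lem:split}
Let $\cN$ be a channel and $K$ a positive integer such that $\cN/K$ is free in setting (P). Then there are positive integers $r,\kappa$, a channel $\cM$, and a Choi operator $\Sigma$ of a channel such that
\begin{equation}
\cN\leq r\cM,\qquad\pm(J^{\cM}-J^0)^\Gamma\leq\kappa\Sigma,\qquad r(\kappa+1)\leq4K.
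\end{equation}
\end{lemma}

\begin{proof}
Take $Y$ and $Y'$ from Definition~\ref{def:free}, and let $r=\lceil K\Vert\Tr_BY\Vert\rceil$, so that $1\leq r\leq K$. Then
\begin{equation}
J^{\cM}=J^0+\frac Kr\big(Y-(\Tr_BY)\otimes\pi_B\big)
\end{equation}
defines a channel with $rJ^{\cM}\geq KY\geq J^{\cN}$. We have $\pm(J^{\cM}-J^0)^\Gamma\leq\frac Kr(Y'+(\Tr_BY)\otimes\pi_B)$. The right-hand side has marginal at most $\kappa I_{A'}$ for $\kappa=\lceil K/r\rceil+1$, so it can be increased to an operator of the form $\kappa\Sigma$. Finally, $r(\kappa+1)\leq K+3r\leq4K$.
\end{proof}

\begin{corollary}
Every channel satisfies $\SP(\cN)\leq R_{\max}(\cN)+3$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:split} with $K=\lceil2^{R_{\max}(\cN)}\rceil$. Let $\cP$ measure $Z=\mathbb C^r$, apply $\cN$ on the first outcome, and apply $(r\cM-\cN)/(r-1)$ on the others. Proposition~\ref{prop:ppt} with a single block gives $\SP(\cN)\leq\log(4K)$.
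\end{proof}

\section{The largest gap between simulation and amortization}

In this section, $S$ denotes $\SSep$ in setting (S) and $\SP$ in setting (P).

\begin{theorem}[Upper bound]\label{thm:upper}
In either setting, every channel $\cN_{A\to B}$ satisfies
\begin{equation}
S(\cN)\leq f(k,L)+12\log(k+2)+42,
\end{equation}
where $k=E(\cN)$ and $L=\log\min\{|A|,|B|\}$. The same bound therefore holds with $k=E_A(\cN)$.
\end{theorem}

\begin{proof}
If $L=0$, the channel is entanglement-breaking and $S(\cN)=0$. Otherwise, take the layered dilation from Proposition~\ref{prop:layers}.

In setting (S), equation \eqref{eq:pad} gives entanglement-breaking channels $\cM_t$ with $\cC_{W_t}\leq K_t\cM_t$. Lemma~\ref{lem:program} with $r_t=K_t$ and Theorem~\ref{thm:sep} with $\varepsilon\to0$ yield
\begin{equation}
\SSep(\cN)\leq D\Big(\zeta\,\Big\Vert\bigoplus_tp_t\pi_t\Big)=\sum_tp_t\log(K_t/p_t).
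\end{equation}
In setting (P), apply Lemma~\ref{lem:split} to each $\cC_{W_t}$. Lemma~\ref{lem:program} and Proposition~\ref{prop:ppt} with $q=p$ yield
\begin{equation}
\SP(\cN)\leq\sum_tp_t\log\frac{r_t(\kappa_t+1)}{p_t}\leq\sum_tp_t\log(K_t/p_t)+2.
\end{equation}
In both cases, \eqref{eq:cost} completes the proof.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together determine the worst case.

\begin{theorem}\label{thm:main}
The following statements hold for $(E_A,S)=(E_{AR},\SSep)$ and for $(E_A,S)=(R_A,\SP)$.
\begin{enumerate}
\item Let $d\geq2$ and $0<k\leq\log d$. Let $S^*(k,d)$ be the supremum of $S(\cN)$ over channels with $|A|,|B|\leq d$ and $E_A(\cN)\leq k$. Then
\begin{equation}
-4\log(k+7)-8\;\leq\;S^*(k,d)-k\ln\frac{e\log d}{k}\;\leq\;12\log(k+2)+42.
\end{equation}
\item The set of limits of $\big(E_A(\cN),S(\cN)\big)/\log|B|$ along sequences of channels with $|B|\to\infty$ is
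\begin{equation}
\{(x,y):0\leq x\leq1,\ x\leq y\leq x-x\ln x\}.
\end{equation}
\item The supremum of $S(\cN)-E_A(\cN)$ over channels with $|B|\leq d$ is $(1/e+o(1))\log d$.
\end{enumerate}
The lower bounds in the first and third statements also hold for $(E_{AR},\SL)$.
\end{theorem}

\begin{proof}
Put $L=\log d$. The upper bound in the first statement is Theorem~\ref{thm:upper}. The lower bound is trivial for $d<4$. For $d\geq4$, apply Proposition~\ref{prop:example} and Theorem~\ref{thm:lower} with $m=\lfloor L\rfloor-1$, and use $f(k,m+1)\geq f(k,L)-1$.

For the second statement, \eqref{eq:KW} and Theorem~\ref{thm:upper} show that every limit lies in the region. Conversely, fix $0<x\leq\mu\leq1$, take $k=xL$ and $m=\lfloor\mu L\rfloor-1$, and embed the output of $\cN_{k,m}$ in dimension $d$. By Proposition~\ref{prop:example} and Theorem~\ref{thm:lower}, the normalized pair tends to $(x,x\ln(e\mu/x))$. As $\mu$ ranges over $[x,1]$, the second coordinate covers $[x,x-x\ln x]$. Constant channels give the point $(0,0)$.

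The third statement follows from Theorem~\ref{thm:upper} and the first statement, because $f(k,L)-k$ attains its maximum $L/e$ at $k=L/e$. The final claim follows from $\SL\geq\SSep$.
\end{proof}

\section{Conclusion}

We have shown that optimizing the resource state and the error in the simulation bounds of \cite{KW18} does not recover the amortized entanglement. These bounds can exceed it by $(1/e-o(1))\log d$, and they can be as large as $\ln\log d-O(1)$ for a channel of capacity one. For PPT and separable simulation, no channel does worse to leading order.

Two questions remain. First, we do not know whether Theorem~\ref{thm:upper} holds for $\SL$, since our proof of Theorem~\ref{thm:sep} produces a separable channel and gives no LOCC implementation of it. Second, Theorem~\ref{thm:lower} concerns the regularized Rains relative entropy of the resource, and it would be interesting to know whether its distillable entanglement must be equally large.

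\appendix

\section{Supplementary lemmas}\label{app}

The first lemma is a version of the quantum substate theorem \cite{JRS09} for unnormalized vectors. The use of duality follows Jain and Nayak \cite{JN12}. We include a proof because the leading constant in Theorem~\ref{thm:upper} depends on the constant here.

\begin{lemma}\label{lem:substate}
Let $|\theta\rangle_{YC}$ be a unit vector, and let $\tau_Y\geq0$ satisfy $\Tr\tau\leq1$ and $D(\theta_Y\Vert\tau)<\infty$. For every $t>0$, there is a vector $|\xi\rangle_{YC}$ such that $\xi_Y\equiv\Tr_C|\xi\rangle\langle\xi|\leq2^t\tau$ and
\begin{equation}
\Vert|\theta\rangle-|\xi\rangle\Vert^2\leq D(\theta_Y\Vert\tau)/t.
\end{equation}
\end{lemma}

\begin{proof}
Restrict $Y$ to the support of $\tau$, and put $\lambda=2^t$. Minimizing $\Vert|\theta\rangle-|\xi\rangle\Vert^2$ subject to $\xi_Y\leq\lambda\tau$ is a convex program with a compact feasible set, and $\xi=0$ is strictly feasible. By strong duality, its value is
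\begin{equation}
\sup_{H\geq0}\min_\xi\big(\Vert|\theta\rangle-|\xi\rangle\Vert^2+\Tr[H(\xi_Y-\lambda\tau)]\big)=\sup_{H\geq0}\Big(\Tr\Big[\theta_Y\frac{H}{I+H}\Big]-\lambda\Tr[H\tau]\Big).
\end{equation}
Let $p_i$ and $q_i$ be the diagonal entries of $\theta_Y$ and $\tau$ in an eigenbasis of $H$. Optimizing each eigenvalue separately bounds the last objective by $\sum_i(\sqrt{p_i}-\sqrt{\lambda q_i})_+^2$. We claim that
\begin{equation}
(\ln\lambda)\big(\sqrt p-\sqrt{\lambda q}\big)_+^2\leq p\ln(p/q)-p+q.\label{eq:scalar}
\end{equation}
The right-hand side is non-negative, so we may assume that $p=\lambda qs^2$ with $s\geq1$. Since $s^2\ln s^2-s^2\geq-1$, the right-hand side minus the left-hand side is at least
\begin{equation}
q\big[\lambda(2s-1)\ln\lambda-\lambda+1\big]\geq q[\lambda\ln\lambda-\lambda+1]\geq0.
\end{equation}
Summing \eqref{eq:scalar} and using $\sum_iq_i\leq1$ bounds the objective by $D(p\Vert q)/t$. Data processing completes the proof.
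\end{proof}

The next projector, once normalized, is a private state \cite{HHHO05a} whose twisting unitaries are swaps.

\begin{lemma}\label{lem:private}
For all positive integers $\kappa$ and $h$, there is a nonzero projector $X$ on a bipartite system such that $Q=|X^\Gamma|$ satisfies
\begin{equation}
\Vert Q\Vert\leq\frac1\kappa,\qquad\Vert Q^\Gamma\Vert\leq\frac1{\kappa h},\qquad\Tr Q\leq(\kappa+1)\Tr X.
\end{equation}
\end{lemma}

\begin{proof}
Let $n=\kappa h$. Each party holds a register $\mathbb C^n$. In addition, Alice holds $n$ systems of dimension $h$ and Bob holds one. Let $\mathsf F_i$ swap Bob's system with Alice's $i$th system, so that $\mathsf F_i^\Gamma=h\Phi_i$, where $\Phi_i$ is the maximally entangled projector on that pair. Define
\begin{equation}
X=\frac1n\sum_{i,j=1}^n|ii\rangle\langle jj|\otimes\mathsf F_i\mathsf F_j,
\end{equation}
which is a projector of rank $h^{n+1}$. For $i\neq j$, we have $\mathsf F_i\mathsf F_j=\mathsf S_{ij}\mathsf F_i$, where $\mathsf S_{ij}$ swaps Alice's $i$th and $j$th systems. Thus $(\mathsf F_i\mathsf F_j)^\Gamma=h\,\mathsf S_{ij}\Phi_i$, whose absolute value is $h\Phi_i$. Since $(|ii\rangle\langle jj|)^\Gamma=|ij\rangle\langle ji|$, we obtain
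\begin{equation}
Q=\frac1n\Big(\sum_i|ii\rangle\langle ii|\otimes I+\sum_{i\neq j}|ji\rangle\langle ji|\otimes h\Phi_i\Big).
\end{equation}
It follows that $\Vert Q\Vert\leq h/n$ and $\Tr Q=h^{n+1}(1+(n-1)/h)$. Partial transposition replaces $h\Phi_i$ by the unitary $\mathsf F_i$, and so $\Vert Q^\Gamma\Vert=1/n$.
\end{proof}

The last lemma uses maximally correlated states modeled on the flower states of \cite{HHHO05b}.

\begin{lemma}\label{lem:flags}
For every integer $M\geq2$ and every $\delta>0$, there are a POVM $\{F_a\}_{a=1}^M$ and states $\phi_a$ on a bipartite system such that $\Tr[F_a\phi_a]=1$ and $\Vert F_a^\Gamma-I/M\Vert\leq\delta$ for all $a$, and $\frac1M\sum_a\phi_a$ is separable.
\end{lemma}

\begin{proof}
Let $z$ be a primitive $M$th root of unity, let $|+\rangle$ be the uniform unit vector in $\mathbb C^3$, and let $v=I+(z-1)|+\rangle\langle+|$. For $1\leq b<M$, the entries of $v^b$ are $(2+z^b)/3$ and $(z^b-1)/3$, so their moduli are all at most some $c<1$. Choose $l$ with $c^l\leq\delta$, and let $u$ be the tensor product of the cyclic shift on $\mathbb C^M$ with $v^{\otimes l}$.

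Then $u^M=I$, and the operators $P_a=\frac1M\sum_{b=0}^{M-1}z^{-ab}u^b$ are its spectral projectors. Their diagonal entries equal $1/M$, and their other entries have modulus at most $\delta$. With $\hat P_a=\sum_{i,j}(P_a)_{ij}|ii\rangle\langle jj|$, define
\begin{equation}
\phi_a=\frac{\hat P_a}{\Tr P_a},\qquad F_a=\hat P_a+\frac1M\sum_{i\neq j}|ij\rangle\langle ij|.
\end{equation}
The $F_a$ form a POVM that distinguishes the $\phi_a$ perfectly, and $\sum_a\phi_a$ is proportional to $\sum_i|ii\rangle\langle ii|$. Finally, $F_a^\Gamma-I/M=\sum_{i\neq j}(P_a)_{ij}|ij\rangle\langle ji|$ has at most one nonzero entry in each row and column, so its norm is at most $\delta$.
\end{proof}

\begin{thebibliography}{BDHSW14}
\small
\bibitem[AF26]{AF26} G.~Adesso and K.~Fang. Entanglement cost of all qubit-qudit states. arXiv:2612.26557, 2026.
\bibitem[BBCW13]{BBCW13} M.~Berta, F.~Brand\~ao, M.~Christandl, and S.~Wehner. Entanglement cost of quantum channels. \emph{IEEE Trans. Inf. Theory} 59, 6779, 2013.
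\bibitem[BDHSW14]{BDHSW14} C.~H. Bennett, I.~Devetak, A.~W. Harrow, P.~W. Shor, and A.~Winter. The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels. \emph{IEEE Trans. Inf. Theory} 60, 2926, 2014.
\bibitem[BDS97]{BDS97} C.~H. Bennett, D.~P. DiVincenzo, and J.~A. Smolin. Capacities of quantum erasure channels. \emph{Phys. Rev. Lett.} 78, 3217, 1997.
\bibitem[BDSW96]{BDSW96} C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters. Mixed-state entanglement and quantum error correction. \emph{Phys. Rev. A} 54, 3824, 1996.
\bibitem[BFT17]{BFT17} M.~Berta, O.~Fawzi, and M.~Tomamichel. On variational expressions for quantum relative entropies. \emph{Lett. Math. Phys.} 107, 2239, 2017.
\bibitem[BK11]{BK11} S.~Beigi and R.~K\"onig. Simplified instantaneous non-local quantum computation with applications to position-based cryptography. \emph{New J. Phys.} 13, 093036, 2011.
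\bibitem[BW18]{BW18} M.~Berta and M.~M. Wilde. Amortization does not enhance the max-Rains information of a quantum channel. \emph{New J. Phys.} 20, 053044, 2018.
\bibitem[CLM+21]{CLM21} M.~Christandl, F.~Leditzky, C.~Majenz, G.~Smith, F.~Speelman, and M.~Walter. Asymptotic performance of port-based teleportation. \emph{Commun. Math. Phys.} 381, 379, 2021.
\bibitem[CMH17]{CMH17} M.~Christandl and A.~M\"uller-Hermes. Relative entropy bounds on quantum, private and repeater capacities. \emph{Commun. Math. Phys.} 353, 821, 2017.
\bibitem[DM14]{DM14} R.~Demkowicz-Dobrza\'nski and L.~Maccone. Using entanglement against noise in quantum metrology. \emph{Phys. Rev. Lett.} 113, 250801, 2014.
\bibitem[DR09]{DR09} N.~Datta and R.~Renner. Smooth entropies and the quantum information spectrum. \emph{IEEE Trans. Inf. Theory} 55, 2807, 2009.
\bibitem[Fan26]{Fan26} K.~Fang. Entanglement cost of simulating qubit channels. arXiv:2612.03467, 2026.
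\bibitem[HHH99]{HHH99} M.~Horodecki, P.~Horodecki, and R.~Horodecki. General teleportation channel, singlet fraction, and quasidistillation. \emph{Phys. Rev. A} 60, 1888, 1999.
\bibitem[HHHO05a]{HHHO05a} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim. Secure key from bound entanglement. \emph{Phys. Rev. Lett.} 94, 160502, 2005.
\bibitem[HHHO05b]{HHHO05b} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim. Locking entanglement with a single qubit. \emph{Phys. Rev. Lett.} 94, 200501, 2005.
\bibitem[HJW93]{HJW93} L.~P. Hughston, R.~Jozsa, and W.~K. Wootters. A complete classification of quantum ensembles having a given density matrix. \emph{Phys. Lett. A} 183, 14, 1993.
\bibitem[HK83]{HK83} T.~P. Hill and R.~P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. \emph{Trans. Amer. Math. Soc.} 278, 197, 1983.
\bibitem[IH09]{IH09} S.~Ishizaka and T.~Hiroshima. Quantum teleportation scheme by selecting one of multiple output ports. \emph{Phys. Rev. A} 79, 042306, 2009.
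\bibitem[JN12]{JN12} R.~Jain and A.~Nayak. Short proofs of the quantum substate theorem. \emph{IEEE Trans. Inf. Theory} 58, 3664, 2012.
\bibitem[JRS09]{JRS09} R.~Jain, J.~Radhakrishnan, and P.~Sen. A property of quantum relative entropy with an application to privacy in quantum communication. \emph{J. ACM} 56(6), 33, 2009.
\bibitem[KW18]{KW18} E.~Kaur and M.~M. Wilde. Amortized entanglement of a quantum channel and approximately teleportation-simulable channels. \emph{J. Phys. A} 51, 035303, 2018. arXiv:1707.07721.
\bibitem[PLOB17]{PLOB17} S.~Pirandola, R.~Laurenza, C.~Ottaviani, and L.~Banchi. Fundamental limits of repeaterless quantum communications. \emph{Nat. Commun.} 8, 15043, 2017.
\bibitem[Rai01]{Rai01} E.~M. Rains. A semidefinite program for distillable entanglement. \emph{IEEE Trans. Inf. Theory} 47, 2921, 2001.
\bibitem[SSMH17]{SSMH17} M.~Studzi\'nski, S.~Strelchuk, M.~Mozrzymas, and M.~Horodecki. Port-based teleportation in arbitrary dimension. \emph{Sci. Rep.} 7, 10871, 2017.
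\bibitem[SW26]{SW26} V.~Singh and M.~M. Wilde. Two-way assisted quantum and secret-key capacities from bipartite state distillation. arXiv:2612.25102, 2026.
\bibitem[Vai03]{Vai03} L.~Vaidman. Instantaneous measurement of nonlocal variables. \emph{Phys. Rev. Lett.} 90, 010402, 2003.
\bibitem[WFD19]{WFD19} X.~Wang, K.~Fang, and R.~Duan. Semidefinite programming converse bounds for quantum communication. \emph{IEEE Trans. Inf. Theory} 65, 2583, 2019.
\bibitem[WTB17]{WTB17} M.~M. Wilde, M.~Tomamichel, and M.~Berta. Converse bounds for private communication over quantum channels. \emph{IEEE Trans. Inf. Theory} 63, 1792, 2017.
\bibitem[WW18]{WW18} X.~Wang and M.~M. Wilde. Exact entanglement cost of quantum states and channels under PPT-preserving operations. arXiv:1809.09592, 2018.
\bibitem[WY26]{WY26} J.~Wang and Y.~Yang. Continuity of regularized channel R\'enyi divergences. arXiv:2609.28635, 2026.
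\end{thebibliography}

\end{document}
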